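\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}[fact]{Lemma}
\newtheorem{theorem}[fact]{Theorem}
\newtheorem{definition}[fact]{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\lowrank}{\mathrm{lowrank}}
\newcommand{\tr}{\operatorname{tr}}

\title{Relative Efficiency of Connectome Smoothing\\ via Row and Column Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task in connectomics is to estimate a mean graph from a few observed graphs on many vertices.
For the stochastic blockmodel, Tang et al.\ found that replacing the sample mean by its low-rank approximation multiplies the mean squared error of an entry by about $(1/\rho_s+1/\rho_t)/N$.
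Here $N$ is the number of vertices and $\rho_s,\rho_t$ are the proportions of the two blocks involved.
Their derivation rests on a central limit theorem for eigenvectors.
We give a short, self-contained proof which needs neither that theorem nor any entry-wise perturbation theory.
An identity between two projections, combined with the symmetry of the model, shows that the error in each entry is a row mean plus a column mean of the noise, up to $O(1/N)$ in $L^2$.
The formula is then the sum of the variances of two averages.
The same proof gives a finite-sample error bound and allows the number of graphs to grow as $o(N)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Studies of brain networks often have many vertices and few subjects.
When $M$ graphs on $N$ common vertices are averaged, each edge probability is estimated from only $M$ observations, however large $N$ may be.
A low-rank approximation of the average lets the entries share information, at the price of a small bias.

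Tang et al.~\cite{tang2019} quantify this trade-off for the stochastic blockmodel.
Their main theorem gives the ratio of the two mean squared errors for each entry, and shows that it is of order $1/N$.
Their argument starts from a multiple-graph version of the central limit theorem of Athreya et al.~\cite{athreya2016} for estimated latent positions.
It then applies a formula for the variance of an inner product of Gaussian vectors, and simplifies the answer with a matrix identity.
Most of the work lies in the central limit theorem.
Passing from convergence in distribution to convergence of second moments also requires uniform integrability, which is not verified in~\cite{tang2019}.

Entry-wise analysis of spectral methods has since been developed in much greater generality.
Cape et al.~\cite{cape2019} study the rows of the eigenvector matrix through powers of the noise matrix, and Abbe et al.~\cite{abbe2020} do so by leave-one-out arguments.
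Chen et al.~\cite[Chapter~4]{chen2021} and Zhang and Tang~\cite{zhang2022} obtain normal approximations for the entries of low-rank estimates.
These approaches cover models with no symmetry, and they work by controlling the estimated eigenvectors row by row.
For weighted graphs, \cite{tang2017} bounds the entry-wise variance up to logarithmic factors.

We show that the blockmodel theorem can be proved without any of this machinery.
Our proof works with the estimated matrix itself rather than with latent positions, and with second moments rather than with distributions.
Its outside inputs are Weyl's inequality, Hoeffding's inequality, the standard net of the sphere, and the law of large numbers.

Two ideas in the proof are borrowed.
The first-order expansion of a rank truncation is classical; see Vu et al.~\cite[Corollary~2]{vu2021} and the references there.
We derive the version we need in a few lines, one of which is the argument of Davis and Kahan~\cite{davis1970}.
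The use of exchangeability to pass from a Frobenius norm bound to a single coordinate appears in~\cite{athreya2016}, where it is applied to rows of the embedding.
Our contribution is the observation that these two ideas, applied directly to the entries of the estimator, give the whole theorem.

The proof also explains the formula.
The two terms in the relative efficiency are the reciprocals of the numbers of entries in two averages, one along a row and one along a column.

\section{Statistical Connectome Model}\label{sec:model}

The data are adjacency matrices $A^{(1)},\dotsc,A^{(M)}\in\{0,1\}^{N\times N}$, each symmetric with zero diagonal.
They follow a stochastic blockmodel (SBM)~\cite{holland1983} with the same block labels in every graph.

\begin{definition}[Full-Rank SBM]\label{def:sbm}
Let $B\in[0,1]^{K\times K}$ be symmetric and positive definite, and let $\rho_1,\dotsc,\rho_K>0$ sum to one.
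The labels $\tau_1,\tau_2,\dotsc$ are iid with $\Pr[\tau_i=k]=\rho_k$.
Put $P_{ij}=B_{\tau_i\tau_j}$ for $1\le i,j\le N$.
Given $\tau$, the variables $A^{(m)}_{ij}$ with $i<j$ and $m\le M$ are independent, and $A^{(m)}_{ij}\sim\mathrm{Bern}(P_{ij})$.
\end{definition}

This is the setting of \cite[Theorem~4.2]{tang2019}, in which $B$ is positive semidefinite of rank $K$.
Note that $P$ keeps its diagonal, although the graphs have no loops.
We write $V_k=\{i\le N:\tau_i=k\}$ for the $k$-th block and $n_k=|V_k|$ for its size.

\section{Estimators}\label{sec:estimators}

\subsection[Sample Mean]{Sample Mean $\bar{A}$}

The baseline estimator is $\bar{A}=\frac1M\sum_{m=1}^M A^{(m)}$.
Given $\tau$, an off-diagonal entry $\bar{A}_{ij}$ has mean $P_{ij}$ and variance
\[
\sigma_{ij}^2=P_{ij}(1-P_{ij})/M .
\]

\subsection[Low-Rank Estimator]{Low-Rank Estimator $\tilde{P}$}

Let $H$ be symmetric, with eigenvalues $\mu_1\ge\dotsb\ge\mu_N$ and orthonormal eigenvectors $u_1,\dotsc,u_N$.
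Put $\lowrank_K(H)=\sum_{k\le K}\mu_k u_ku_k^{\top}$, with ties among eigenvalues broken by any rule.
The estimator in the theorem of~\cite{tang2019} is
\[
\tilde{P}=\lowrank_K(\bar{A}).
\]

\section{Theoretical Results}\label{sec:theory}

The two estimators are compared through $\MSE(\tilde{P}_{ij})=\Ex[(\tilde{P}_{ij}-P_{ij})^2]$ and $\MSE(\bar{A}_{ij})=\sigma_{ij}^2$.
Their relative efficiency is
\[
\RE(\bar{A}_{ij},\tilde{P}_{ij})=\MSE(\tilde{P}_{ij})/\sigma_{ij}^2,
\]
which is defined when $0<P_{ij}<1$.
Its limit as $N\to\infty$ is the asymptotic relative efficiency (ARE).

\subsection{SBM}

We first state a finite-sample result for fixed labels.

\begin{lemma}\label{lm:finite}
Let $c>0$, and condition on labels $\tau$ for which every block has at least $cN$ vertices.
Then for all $i\ne j$,
\[
\sqrt{\MSE(\tilde{P}_{ij})}
=\sigma_{ij}\sqrt{\frac{1}{n_{\tau_i}}+\frac{1}{n_{\tau_j}}}+O\Big(\frac1N\Big),
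\qquad
\Ex[\tilde{P}_{ij}]=P_{ij}+O\Big(\frac1N\Big).
\]
The implied constants depend only on $B$ and $c$.
\end{lemma}

\begin{theorem}\label{thm:are}
In the model of Definition~\ref{def:sbm}, let $i\neq j$, and let $N\to\infty$ with $M$ fixed or, more generally, with $M=o(N)$.
Then
\begin{equation}\label{eq:limit}
\begin{split}
\lim_{N\to\infty} MN\cdot\MSE(\tilde{P}_{ij})
&=\lim_{N\to\infty} MN\cdot\Var(\tilde{P}_{ij})\\
&=\Big(\frac1{\rho_{\tau_i}}+\frac1{\rho_{\tau_j}}\Big)P_{ij}(1-P_{ij}).
\end{split}
\end{equation}
Consequently, whenever the relative efficiency is defined,
\begin{equation}\label{eq:re}
\RE(\bar{A}_{ij},\tilde{P}_{ij})=\frac{1/\rho_{\tau_i}+1/\rho_{\tau_j}+o(1)}{N},
\qquad
\mathrm{ARE}(\bar{A}_{ij},\tilde{P}_{ij})=0 .
\end{equation}
These statements hold when the moments are conditional on all of $\tau$, for every label sequence with $n_k/N\to\rho_k$ for each $k$, and hence almost surely.
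They also hold when the moments are conditional on $\tau_i$ and $\tau_j$ only.
\end{theorem}

For fixed $M$, Eq.~\eqref{eq:limit} is Lemma~4.1 of~\cite{tang2019} and Eq.~\eqref{eq:re} is their Theorem~4.2.
Appendix~\ref{app:proofs} contains the complete proofs.

For example, take two blocks of size $N/2$.
To first order, the error of $\tilde{P}_{ij}$ is the sum of two nearly independent averages, each over about $N/2$ entries of $\bar{A}-P$.
Each average has about $2/N$ times the variance of a single entry, so the relative efficiency is about $4/N$.

\subsection{Generalizations}

The proof uses only that the entries of $\bar{A}$ above the diagonal are independent given $\tau$, lie in $[0,1]$, and have laws determined by the unordered pair of blocks.
It therefore applies to weighted graphs with weights in $[0,1]$, with $P_{ij}(1-P_{ij})$ replaced by the variance of one weight.

Some restriction on $M$ is necessary, because the zero diagonal causes a bias which averaging does not remove.
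Take $K=1$ and $B=(p)$ with $0<p<1$, fix $N\ge2$, and let $M\to\infty$.
Then $\bar{A}\to p(\mathbf{1}\mathbf{1}^{\top}-I)$ almost surely, so $\tilde{P}_{ij}\to p-p/N$ while $\sigma_{ij}\to0$.
Thus the error terms in Lemma~\ref{lm:finite} have the best order that holds uniformly in $M$.

\section{Discussion}\label{sec:discussion}

The proof is short for two reasons.
First, $\tilde{P}$ depends on the leading eigenvectors only through the projection onto their span.
There is no need to align an embedding by an orthogonal matrix, to separate the leading eigenvalues from each other, or to locate them more precisely than Weyl's inequality does.
Second, mean squared error is an expectation, and in a blockmodel the same expectation is shared by order $N^2$ entries.
A bound on the sum of the squared remainders therefore controls each of them.

This symmetry also marks the limits of the argument.
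It does not give sharp bounds on the largest entry-wise error, and it does not apply to a fixed low-rank $P$ whose rows are all different.
For those questions the finer methods of~\cite{cape2019,abbe2020,chen2021} remain the appropriate tools.
Like the theorem in~\cite{tang2019}, our result concerns $\lowrank_K(\bar{A})$ with known $K$, without the diagonal augmentation and thresholding which those authors add in practice.

\appendix

\section{Proofs for Theory Results}\label{app:proofs}

Write $E=\bar{A}-P$ for the noise.
Given $\tau$, its entries above the diagonal are independent and centered, its diagonal entries are the constants $-P_{kk}$, and all its entries lie in $[-1,1]$.
We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.
On events of exponentially small probability we will use the crude bound
\begin{equation}\label{eq:crude}
|\tilde{P}_{ij}-P_{ij}|\le\|\bar{A}\|+1\le N+1 .
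\end{equation}

\subsection{Outline for Main Theorem}

Let $Q$ be the orthogonal projection onto the kernel of $P$.
Lemma~\ref{lm:linear} writes $\tilde{P}-P$ as the linear term $E-QEQ$ plus a remainder $R$ which is quadratic in the noise.
Since $\|E\|=O(\sqrt N)$ with high probability and the nonzero eigenvalues of $P$ have order $N$, we get $\|R\|_F=O(1)$.
Symmetry spreads this evenly over order $N^2$ entries, so each entry of $R$ is $O(1/N)$ in $L^2$.
An entry of the linear term is a column mean plus a row mean minus a block mean, and its variance can be read off.

\subsection{Proof Details}

We use three textbook facts.
\begin{itemize}
\item \emph{Weyl's inequality.} Adding a symmetric matrix $E$ to a symmetric matrix moves each ordered eigenvalue by at most $\|E\|$.
\item \emph{Hoeffding's inequality}~\cite{hoeffding1963}. If $S$ is a sum of independent centered variables lying in intervals of lengths $\ell_1,\ell_2,\dotsc$, then $\Pr[|S|\ge u]\le2\exp(-2u^2/\sum_r\ell_r^2)$ for $u>0$.
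\item \emph{Nets}~\cite[Lemmas~5.2 and~5.4]{vershynin2010}. There is a set $\mathcal{N}$ of at most $9^N$ unit vectors in $\mathbb{R}^N$ such that $\|H\|\le2\max_{x\in\mathcal{N}}|x^{\top}Hx|$ for every symmetric $H$.
\end{itemize}
The last two give the usual bound on the noise, which we include for completeness.

\begin{fact}\label{fact:norm}
Given any labels $\tau$, the event $\Omega=\{\|E\|\le6\sqrt N\}$ has probability at least $1-2e^{-N}$.
\end{fact}

\begin{proof}
For a unit vector $x$, the diagonal of $E$ contributes at most $1$ to $|x^{\top}Ex|$.
The rest is $\sum_{k<l}2x_kx_lE_{kl}$, whose terms lie in intervals of lengths $2|x_kx_l|$, and $\sum_{k<l}4x_k^2x_l^2\le2$.
Hence $\Pr[|x^{\top}Ex|>2\sqrt N+1]\le2e^{-4N}$.
Take a union bound over $\mathcal{N}$ and use $9<e^3$.
\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lm:linear}
Let $P$ be positive semidefinite of rank $K$, with smallest nonzero eigenvalue $\lambda$, and let $Q$ be the orthogonal projection onto its kernel.
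If $E$ is symmetric and $\|E\|<\lambda/2$, then $\lowrank_K(P+E)$ does not depend on how ties are broken, and
\[
\lowrank_K(P+E)-P=E-QEQ+R,
\qquad
\|R\|_F\le \frac{14K\|P\|\,\|E\|^2}{\lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $(\mu_k,u_k)$ be the ordered eigenpairs of $P+E$.
Weyl's inequality gives $\mu_K>\lambda/2>\mu_{K+1}$.
So the projection $\hat{Q}=I-\sum_{k\le K}u_ku_k^{\top}$ is uniquely determined, and so is
\[
\lowrank_K(P+E)=(P+E)-\hat{Q}(P+E)\hat{Q}.
\]
Put $D=Q-\hat{Q}$.
Since $QP=PQ=0$,
\begin{equation}\label{eq:identity}
R=QEQ-\hat{Q}E\hat{Q}-\hat{Q}P\hat{Q}=DEQ+\hat{Q}ED-DPD .
\end{equation}
Applying $Q$ to $\mu_ku_k=(P+E)u_k$ gives $\mu_kQu_k=QEu_k$, so $\|Qu_k\|\le2\|E\|/\lambda$ for $k\le K$.
The projections $Q$ and $\hat{Q}$ have equal traces, and therefore
\[
\|D\|_F^2=2\tr\big(Q(I-\hat{Q})\big)=2\sum_{k\le K}\|Qu_k\|^2\le\frac{8K\|E\|^2}{\lambda^2}.
\]
By Eq.~\eqref{eq:identity}, $\|R\|_F\le2\|E\|\|D\|_F+\|P\|\|D\|_F^2$.
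The stated bound follows because $\lambda\le\|P\|$ and $2\sqrt{8K}\le6K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:finite}]
By Eq.~\eqref{eq:crude} we may assume that $N$ is large in terms of $B$ and $c$.
Put $s=\tau_i$, $t=\tau_j$ and $\sigma=\sigma_{ij}$.

Let $Z\in\{0,1\}^{N\times K}$ have the indicators of the blocks as its columns, and let $\beta>0$ be the least eigenvalue of $B$.
Then $P=ZBZ^{\top}\succeq\beta ZZ^{\top}$, and the nonzero eigenvalues of $ZZ^{\top}$ are $n_1,\dotsc,n_K$.
So $P$ has rank $K$ and $\beta cN\le\lambda\le\|P\|\le N$.
Moreover, $\Pi=I-Q$ projects onto the column space of $Z$, which means that it averages within blocks.
Define $R=\tilde{P}-P-(E-QEQ)$.
Since $E-QEQ=\Pi E+E\Pi-\Pi E\Pi$,
\begin{equation}\label{eq:means}
\tilde{P}_{ij}-P_{ij}
=\underbrace{\frac1{n_s}\sum_{k\in V_s}E_{kj}}_{a}
+\underbrace{\frac1{n_t}\sum_{l\in V_t}E_{il}}_{b}
-\underbrace{\frac1{n_sn_t}\sum_{k\in V_s,\,l\in V_t}E_{kl}}_{g}
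+R_{ij}.
\end{equation}

\emph{The remainder.}
On $\Omega$, Lemma~\ref{lm:linear} applies and gives $\|R\|_F=O(1)$.
Let $W$ be the matrix of a permutation which maps each block to itself.
Conjugation by $W$ preserves $P$, $Q$, the norm of $E$, and the law of $E$.
On $\Omega$ the truncation is unique, so replacing $E$ by $WEW^{\top}$ replaces $R$ by $WRW^{\top}$.
It follows that $\Ex[R_{kl}^2\mathbf{1}_\Omega]$ is the same for all $(k,l)\in V_s\times V_t$ with $k\ne l$.
There are at least $n_s(n_t-1)$ such pairs.
Off $\Omega$, Eqs.~\eqref{eq:crude} and~\eqref{eq:means} give $|R_{ij}|\le N+4$.
Hence, by Fact~\ref{fact:norm},
\[
\Ex[R_{ij}^2]\le\frac{\Ex[\|R\|_F^2\mathbf{1}_\Omega]}{n_s(n_t-1)}+2e^{-N}(N+4)^2=O(N^{-2}).
\]

\emph{The three means.}
Every off-diagonal entry of $E$ in Eq.~\eqref{eq:means} has variance $\sigma^2$.
Let $\delta=1$ if $s=t$ and $\delta=0$ otherwise.
Diagonal entries occur only when $s=t$, and each of $a$, $b$ and $g$ has expectation $-\delta B_{ss}/n_s=O(1/N)$.
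The sums $a$ and $b$ share only the vertex pair $\{i,j\}$, and each vertex pair occurs at most twice in $g$.
Thus
\[
\Var(a+b)=\sigma^2\Big(\frac{n_s-\delta}{n_s^2}+\frac{n_t-\delta}{n_t^2}+\frac{2}{n_sn_t}\Big),
\qquad
\Var(g)\le\frac{2\sigma^2}{n_sn_t}.
\]
So $\Ex[(a+b)^2]=\sigma^2(1/n_s+1/n_t)+O(N^{-2})$ and $\Ex[g^2]=O(N^{-2})$.

We have shown that $\tilde{P}_{ij}-P_{ij}$ differs from $a+b$ by $O(1/N)$ in $L^2$.
The first claim now follows from the triangle inequality in $L^2$ and the bound $|\sqrt{x}-\sqrt{y}|\le\sqrt{|x-y|}$.
The second follows by taking expectations.
\end{proof}

It remains to take the limit.

\begin{proof}[Proof of Theorem~\ref{thm:are}]
Let $c=\frac12\min_k\rho_k$.
For labels with $\min_kn_k\ge cN$, Lemma~\ref{lm:finite} gives
\begin{equation}\label{eq:scaled}
\sqrt{MN\cdot\MSE(\tilde{P}_{ij})}
=\sqrt{\Big(\frac{N}{n_{\tau_i}}+\frac{N}{n_{\tau_j}}\Big)P_{ij}(1-P_{ij})}+O\big(\sqrt{M/N}\big),
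\end{equation}
and $MN$ times the squared bias is $O(M/N)$.
If $n_k/N\to\rho_k$ for each $k$, this proves Eq.~\eqref{eq:limit} conditionally on $\tau$.

Now condition only on $\tau_i$ and $\tau_j$.
By Hoeffding's inequality, the event $\min_kn_k<cN$ has exponentially small probability.
By Eq.~\eqref{eq:crude}, its contributions to the mean squared error and to the bias are also exponentially small.
On the complementary event, the right side of Eq.~\eqref{eq:scaled} is uniformly bounded and the bias given $\tau$ is uniformly $O(1/N)$.
Since $n_k/N\to\rho_k$ almost surely, bounded convergence gives the limit of $MN\cdot\MSE(\tilde{P}_{ij})$.
The overall bias is still $O(1/N)$, so $MN\cdot\Var(\tilde{P}_{ij})$ has the same limit.

Under either conditioning, $M\cdot\MSE(\bar{A}_{ij})=P_{ij}(1-P_{ij})$.
Dividing Eq.~\eqref{eq:limit} by this quantity gives Eq.~\eqref{eq:re}.
\end{proof}

\end{document}
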